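# A Logarithmic Law for the Active Set and Chattering in Optimal Boundary Control Problems with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear-quadratic Robin boundary control problem for the Laplace equation is studied with a pointwise upper bound on the state in the whole domain and without control constraints. On every smooth bounded domain in $\mathbb R^N$, $N\ge2$, the active set and the Lagrange multipliers are described for an open set of data. This set is given by two explicit conditions on the boundary and by sufficiently strong convexity of the bound in the normal direction. For all such data, the active set leaves the boundary along a $\mathcal C^1$ interface and forms a logarithmic cusp: at distance $r$ across the interface, active points have depth $(\pi+o(1))\,r/|\log r|$. The constant $\pi$ depends neither on the data nor on the dimension. The mean density of every multiplier decays like $1/|\log r|$. For a residual subset of these data, the optimal state touches the bound at infinitely many isolated interior points, and the multiplier has infinitely many Dirac masses. In simply connected analytic plane domains with a fixed analytic bound of this kind, the same holds for a relatively open and dense set of desired states, which contains polynomials.

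**Keywords.** Optimal boundary control, pointwise state constraints, active set, Lagrange multiplier, free boundary, chattering

**Mathematics Subject Classification (2020).** 49K20, 49N60, 35R35

## 1. Introduction

Little is known about the shape of the active set in elliptic control problems with pointwise state constraints. The general theory yields a closed set that carries a measure-valued Lagrange multiplier, see Casas [5] and Alibert and Raymond [1]. Finer results usually start from a structural hypothesis. Bergounioux and Kunisch [3] determine the multiplier when the active set is regular, and Merino, Neitzel and Tröltzsch [16] derive error estimates when it consists of finitely many points. For the classical obstacle problem, generic regularity of the free boundary is a theorem in low dimensions, see Figalli, Ros-Oton and Serra [9].

For ordinary differential equations, on the other hand, switching points may accumulate. This chattering was discovered by Fuller [11], found for state constraints by Robbins [17], and shown to be stable by Kupka [14]. Recently, Christof [7] constructed a chattering bang-bang control for the heat equation.

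This paper is concerned with the following problem:

$$\text{minimize }\ \frac12\int_\Omega (y-y_d)^2\,dz+\frac\kappa2\int_\Gamma u^2\,d\sigma\quad\text{over }u\in L^2(\Gamma)\tag{P}$$

subject to

$$-\Delta y=0\ \text{ in }\Omega,\qquad \partial_\nu y+y=u\ \text{ on }\Gamma,\qquad y\le\psi\ \text{ in }\Omega .\tag{1}$$

Here $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain with smooth boundary $\Gamma$, and $\kappa>0$.

The control acts on $\Gamma$, whereas the constraint is imposed in all of $\Omega$. Tröltzsch and Yousept [21, 22] introduced their source representation to cope with this mismatch. In [22], they proved in every dimension that the regularized controls converge and that the regularized multipliers are bounded in $L^1(\Omega)$. They left open whether (P) itself has a multiplier if $N>2$. Optimality conditions for discontinuous states were obtained in an abstract setting by Schiela [18].

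The mismatch also raises a geometric question. The constraint can be active both on $\Gamma$ and inside $\Omega$, and we ask how one kind of contact passes into the other. We answer this for bounds of the form

$$\psi=\psi_1+\tfrac M2\rho^2 ,$$

where $\rho$ is a defining function of $\Omega$ and $M$ is large. The pair $(\psi_1,y_d)$ has to satisfy two conditions on $\Gamma$, stated in Assumption 2.1. Roughly speaking, the desired state pushes the state upwards, and the normal slope of $\psi_1$ relative to its harmonic extension changes sign transversally. Such data form a non-empty open set for every $\Omega$ and $\kappa$. An example on the unit ball is

$$\psi(z)=\tfrac12z_1(1-|z|^2)+\tfrac M8(1-|z|^2)^2,\qquad y_d=1 .\tag{2}$$

For this class of data, we prove the following.

- The active part of $\Gamma$ is bounded by a $\mathcal C^1$ hypersurface $\Sigma$ of $\Gamma$. The interior active points accumulate at every point of $\Sigma$. At distance $r$ across $\Sigma$, their depth is $(\pi+o(1))\,r/|\log r|$, and the mean density of every multiplier is asymptotically a positive multiple of $1/|\log r|$ (Theorems 4.1 and 5.1). In particular, the active set for the polynomial data (2) is not subanalytic.
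- For a residual subset of the data, the interior active points are isolated. The multiplier then has at least $c|\log r|^{N-1}$ Dirac masses at distance about $r$ from each point of $\Sigma$, for all small $r$ (Theorem 5.2).
- If $N=2$, $\Gamma$ is connected and analytic, and $\psi$ is analytic and fixed, then infinitely many Dirac masses occur for all desired states of the class outside a closed, convex, nowhere dense set (Theorem 5.3).

Thus a regular or finite active set cannot be achieved by a small perturbation of such data. To our knowledge, neither the logarithmic law nor this form of chattering has been described in the literature. No claim is made for data outside the above class.

The closest result that we know concerns the classical obstacle problem, where the free boundary touches a fixed boundary tangentially, see Shahgholian and Uraltseva [19]. Problem (P) is nonlocal, its multiplier is singular, and no comparison principle for its solutions is available. Instead, we follow two quantities through all scales: the slope of the active set and the force that presses the state against the bound. Both tend to zero, but to leading order they obey the same linear differential equation. Their ratio therefore stays under control, and this closes an induction over the scales.

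Three tools are borrowed. The nearest-point argument of Lemma 3.1 is classical in potential theory [15]; related arguments were used by Frehse [10] and, for state constraints, by Casas, Mateos and Vexler [6]. The quadratic barrier in Lemma 4.3 is that of Caffarelli's nondegeneracy lemma [4]. Following a logarithmically drifting coefficient across scales is an idea known from Andersson, Shahgholian and Weiss [2].

Section 2 contains the assumptions and a reformulation of (P). Optimality conditions for our data are derived in Section 3. The active set is analyzed in Section 4, and the multipliers in Section 5.

## 2. Problem formulation

Let $\Gamma$ be of class $\mathcal C^\infty$, let $n=N-1$, and let $d(z)=\operatorname{dist}(z,\Gamma)$. In a collar $\{d\le t_0\}$ we write $z=(\xi,t)$, where $t=d(z)$ and $\xi\in\Gamma$ is the nearest boundary point. We call $t$ the *depth* and $\xi$ the *foot point* of $z$, and we say that $z$ lies *over* $\xi$. Functions on $\Gamma$ are also regarded as functions on the collar that do not depend on $t$. The Laplace–Beltrami operator of $\Gamma$ is $\Delta_\Gamma$, and $s_\pm=\max(\pm s,0)$. We fix $\rho\in\mathcal C^\infty(\overline\Omega)$ with $\rho>0$ in $\Omega$ and with $\rho=0$, $|\nabla\rho|=1$ on $\Gamma$.

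Let $E\varphi(z)=\int_\Gamma P(z,\xi)\varphi(\xi)\,d\sigma$ be the harmonic extension of $\varphi$. We put $\Lambda\varphi=\partial_\nu E\varphi$ and $A=\Lambda+I$. Then $A:H^1(\Gamma)\to L^2(\Gamma)$ is an isomorphism, and the state associated with $u$ is $EA^{-1}u$. For a finite measure $m$ on $\overline\Omega$, the measure $E^*m$ on $\Gamma$ is defined by $\int\varphi\,d(E^*m)=\int E\varphi\,dm$, that is,

$$E^*m=m|_\Gamma+\Big(\int_\Omega P(z,\cdot)\,dm(z)\Big)d\sigma .$$

Absolutely continuous measures are identified with their densities.

We use the following known facts. With $c_N=\pi^{-N/2}\,\Gamma(N/2)$, where $\Gamma(\cdot)$ is Euler's function, the Poisson kernel satisfies (see [8, 13])

$$
\begin{gathered}
\frac{c\,d(z)}{|z-\xi|^N}\le P(z,\xi)\le\frac{C\,d(z)}{|z-\xi|^N},\qquad |\nabla_\xi P(z,\xi)|\le\frac{C\,d(z)}{|z-\xi|^{N+1}},\\
P(z,\xi)=\frac{c_N\,d(z)}{|z-\xi|^N}\big(1+O(|z-\xi|^{1/2})\big).
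\end{gathered}\tag{3}
$$

The operator $\Lambda$ is a classical pseudodifferential operator with the same principal symbol as $(-\Delta_\Gamma)^{1/2}$. Operators of order $j$ map $\mathcal C^{s+j}$ to $\mathcal C^s$ for non-integer $s>0$, see [20, Chapters 7 and 13]. By elliptic regularity [12], $E$ maps $\mathcal C^{j,1/2}(\Gamma)$ to $\mathcal C^{j,1/2}(\overline\Omega)$, and $E^*$ maps $L^\infty(\Omega)$ to $\mathcal C^{1/2}(\Gamma)$. Consequently,

$$\mathcal B:=A^2+\Delta_\Gamma+\kappa^{-1}E^*E\quad\text{is bounded from }\mathcal C^{1,1/2}(\Gamma)\text{ to }\mathcal C^{1/2}(\Gamma).\tag{4}$$

For continuous $\psi$, problem (P) has a unique solution $\bar u$, with state $\bar y$. If $\bar y$ is continuous on $\overline\Omega$, the *active set* is $\mathcal A=\{z\in\overline\Omega:\bar y(z)=\psi(z)\}$. As in [1, 5], a *Lagrange multiplier* is a finite measure $\mu\ge0$ supported in $\mathcal A$ such that the solution $p$ of

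$$-\Delta p=\bar y-y_d+\mu|_\Omega\ \text{ in }\Omega,\qquad\partial_\nu p+p=\mu|_\Gamma\ \text{ on }\Gamma$$

satisfies $p+\kappa\bar u=0$ on $\Gamma$. Testing with harmonic functions shows that this condition is equivalent to

$$\kappa A\bar u+E^*(\bar y-y_d+\mu)=0 .\tag{5}$$

For $(\psi_1,y_d)\in\mathcal C^3(\overline\Omega)\times\mathcal C(\overline\Omega)$, we define

$$\Psi=\psi_1-E(\psi_1|_\Gamma),\qquad h_0=\partial_t\Psi|_\Gamma,\qquad f_0=\kappa^{-1}E^*\big(y_d-E(\psi_1|_\Gamma)\big)-A^2(\psi_1|_\Gamma).$$

These functions depend continuously on $(\psi_1,y_d)$ in $\mathcal C^{2,1/2}(\overline\Omega)$, $\mathcal C^{1,1/2}(\Gamma)$ and $\mathcal C^{1/2}(\Gamma)$, respectively.

**Assumption 2.1.** The function $f_0$ is positive on $\Gamma$. The function $h_0$ has at least one zero, and its tangential gradient does not vanish at any zero.

This assumption holds, for instance, if $y_d=1$ and $\psi_1=\rho\varphi$, where $\varphi$ is smooth and $\varphi|_\Gamma$ attains $0$ as a regular value. Then $h_0=\varphi|_\Gamma$ and $f_0=\kappa^{-1}E^*1>0$.

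We fix a pair that satisfies Assumption 2.1 and a small open ball $\mathcal V$ around it in $\mathcal C^3(\overline\Omega)\times\mathcal C(\overline\Omega)$. The ball is chosen so that, uniformly on $\mathcal V$:

- $f_0\ge c$;
- $|\nabla h_0|\ge c$ wherever $|h_0|\le c$;
- $h_0$ attains both values $\pm c$ on one component of $\Gamma$.

**Assumption 2.2.** The bound is $\psi=\psi_1+\frac M2\rho^2$, where $(\psi_1,y_d)\in\mathcal V$ and $M\ge M_0$.

The threshold $M_0$ is determined by the proofs, in which it is increased finitely many times. Like the generic constants $c,C>0$, it depends only on $\Omega,\kappa,\rho$ and $\mathcal V$. Assumption 2.2 is in force for the rest of the paper.

We set $\varepsilon=1/M$ and introduce the normalized gap, its trace and its normal slope:

$$w=\varepsilon(\psi-\bar y),\qquad g=w|_\Gamma,\qquad h=\partial_tw|_\Gamma .$$

With $W=\frac12\rho^2+\varepsilon\Psi$, we have $w=W+Eg$ and $h=\varepsilon h_0-\Lambda g$. Dividing the objective functional by $\kappa M^2$ shows that $g$ is the unique minimizer of

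$$\mathcal I(\varphi)=\frac12\|A\varphi\|^2_{L^2(\Gamma)}+\frac1{2\kappa}\|E\varphi\|^2_{L^2(\Omega)}+\varepsilon\int_\Gamma f_0\varphi\,d\sigma$$

among all $\varphi\in H^1(\Gamma)$ with $W+E\varphi\ge0$ in $\Omega$. In terms of $m=\varepsilon\mu/\kappa$, equation (5) reads

$$\Delta_\Gamma g=f-b,\qquad\text{where }\ f:=\varepsilon f_0+\mathcal Bg,\quad b:=E^*m .\tag{6}$$

## 3. Optimality conditions and a priori estimates

We begin with two auxiliary results.

**Lemma 3.1.** *Let $m\ge0$ be a finite measure on $\overline\Omega$, and let $a>0$.*

(i) *If $m$ is carried by a Borel set $Y\subset\Omega$ and $EE^*m\le a$ on $Y$, then $E^*m\le Ca$ on $\Gamma$.*

(ii) *If $E^*m\le a$, $\xi_0\in\Gamma$ and $0<s\le t_0$, then*
$$m\big(\{(\xi,t):\operatorname{dist}_\Gamma(\xi,\xi_0)\le s,\ t\le s\}\big)\le Cas^n .$$
*If, in addition, $m$ is carried by $\{t\le\delta\}$ with $\delta\le s$, then*
$$\int_{\operatorname{dist}_\Gamma(\xi,\xi_0)\ge s}P(z,\xi_0)\,dm(z)\le Ca\,\delta/s .$$

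*Proof.* (i) By monotone convergence, we may assume that $Y$ is compact. Let $z,z'\in\Omega$. Integration over the set $\{|\xi-z|\le2d(z)\}$ and (3) give

$$\int_\Gamma P(z,\xi)P(z',\xi)\,d\sigma\ge\frac{c\,d(z')}{(|z-z'|+d(z'))^N}.$$

Given $\xi_0\in\Gamma$, choose $z\in Y$ nearest to $\xi_0$. Then $|z-z'|+d(z')\le3|z'-\xi_0|$ for all $z'\in Y$. Hence $P(z',\xi_0)\le C\int_\Gamma P(z,\cdot)P(z',\cdot)\,d\sigma$. Integrating with respect to $dm(z')$, we obtain $E^*m(\xi_0)\le C\,EE^*m(z)\le Ca$.

(ii) By (3), the harmonic extension of the indicator function of the geodesic ball of radius $2s$ about $\xi_0$ is at least $c$ on the set in question. This gives the first estimate. The second follows from it and (3) by summation over dyadic annuli. □

Let $T$ be a second-order operator with smooth coefficients on $\overline\Omega$ that coincides in the collar with the Laplace–Beltrami operator of the surfaces $\{t=\text{const}\}$. Since $\rho^2$ is $t^2$ times a smooth function and $\Psi$ vanishes on $\Gamma$, we have

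$$|TW|\le C(t^2+\varepsilon t^{1/2}).\tag{7}$$

**Lemma 3.2.** *For $\varphi\in H^2(\Gamma)\cap\mathcal C^{1,1/2}(\Gamma)$, it holds that*
$$|TE\varphi-E\Delta_\Gamma\varphi|\le C\|\varphi\|_{\mathcal C^{1,1/2}}\,d^{1/2}\quad\text{in }\Omega .$$

*Proof.* By mollification, it suffices to consider smooth $\varphi$. The function $Z=TE\varphi-E\Delta_\Gamma\varphi$ vanishes on $\Gamma$ and satisfies $\Delta Z=[\Delta,T]E\varphi$. The commutator has order three, so interior estimates give $|\Delta Z|\le C\|\varphi\|_{\mathcal C^{1,1/2}}d^{-3/2}$.

Let $-\Delta\vartheta=1$ in $\Omega$ and $\vartheta=0$ on $\Gamma$. Then $\vartheta$ is comparable to $d$, and

$$-\Delta\vartheta^{1/2}=\tfrac12\vartheta^{-1/2}+\tfrac14\vartheta^{-3/2}|\nabla\vartheta|^2\ge c\,d^{-3/2}.$$

The maximum principle completes the proof. □

**Theorem 3.1** (First-order optimality conditions)**.** *Let Assumption 2.2 be satisfied. Then $\bar y\in\mathcal C^{1,1/2}(\overline\Omega)$, $\mathcal A\subset\{d\le C\varepsilon\}$, and* (P) *admits a Lagrange multiplier. Moreover, $g\in W^{2,q}(\Gamma)$ for all $q<\infty$. There is $\gamma\in(0,\frac1{32})$, depending only on $N$, such that for every multiplier*

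$$\|\Delta_\Gamma g\|_{L^\infty}+\|b\|_{L^\infty}+\|f\|_{\mathcal C^{1/2}}\le C\varepsilon,\tag{8}$$

$$\|g\|_{\mathcal C^{1,1/2}}+\|f-\varepsilon f_0\|_{\mathcal C^{1/2}}+\|h-\varepsilon h_0\|_{\mathcal C^{1/2}}\le C\varepsilon^{1+16\gamma}.\tag{9}$$

*Proof.* Since $W\ge\frac12\rho^2-C\varepsilon\rho$, a constant of size $C\varepsilon^2$ is feasible, and thus $\mathcal I(g)\le C\varepsilon^3$. As $g\ge0$ and $f_0>0$, this yields $\|g\|_{H^1}\le C\varepsilon^{3/2}$.

Let $g_j$ minimize $\mathcal I$ under the constraint $w_j:=W+Eg_j\ge0$ on $\Omega_j:=\{d\ge1/j\}$. The sequence is bounded in $H^1(\Gamma)$. Each weak limit point is feasible and optimal for the original problem, so $g_j\to g$ in $L^2(\Gamma)$.

The map $E:H^1(\Gamma)\to\mathcal C(\Omega_j)$ is continuous, and large constants are Slater points. Hence there are measures $m_j\ge0$, supported in $\Omega_j\cap\{w_j=0\}$, with

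$$\Delta_\Gamma g_j=\varepsilon f_0+\mathcal Bg_j-b_j,\qquad b_j=E^*m_j .$$

Here $b_j$ is smooth, so $g_j\in\mathcal C^{2,1/2}(\Gamma)$ by ellipticity of $A^2$.

On $\partial\Omega_j$ we have $Eg_j\ge-C/j$, and the same then holds in $\Omega_j$. For large $j$, every $z\in\operatorname{supp}m_j$ therefore has depth at most $C\varepsilon$. Such a point minimizes $w_j$ on its surface $\{t=\text{const}\}$, so $Tw_j(z)\ge0$. From (4), (7) and Lemma 3.2, we infer

$$Eb_j\le C\varepsilon+C\|g_j\|_{\mathcal C^{1,1/2}}\quad\text{on }\operatorname{supp}m_j .$$

By Lemma 3.1(i), a bound of the same form holds for $\|b_j\|_{L^\infty}$, and hence for $\|\Delta_\Gamma g_j\|_{L^\infty}$.

The $W^{2,q}$-estimate and interpolation provide $\alpha=\alpha(N)\in(0,1)$ with

$$\|g_j\|_{\mathcal C^{1,1/2}}\le C\big(\|\Delta_\Gamma g_j\|_{L^\infty}+\|g_j\|_{L^2}\big)^{1-\alpha}\|g_j\|_{L^2}^\alpha .$$

For large $j$, Young's inequality gives $\|\Delta_\Gamma g_j\|_{L^\infty}+\|b_j\|_{L^\infty}\le C\varepsilon$. It follows that $\|g_j\|_{\mathcal C^{1,1/2}}\le C\varepsilon^{1+\alpha/2}$. We put $\gamma=\alpha/32$.

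The total masses $m_j(\overline\Omega)=\int_\Gamma b_j\,d\sigma$ are bounded, so a subsequence of $m_j$ converges weakly* to some $m\ge0$. Since $w_j\to w$ uniformly, we have $\int w\,dm=0$. Equation (6) and the estimates pass to the limit. Equation (6) determines $b$, so the estimates hold for every multiplier. Finally, $Eg\ge0$ implies $\mathcal A\subset\{W\le0\}\subset\{d\le C\varepsilon\}$. □

From now on, $\mu$ denotes an arbitrary multiplier and $m=\varepsilon\mu/\kappa$. We write $\hat m$ for the image of $m$ under the foot point map. By (8), $m|_\Gamma$ has a bounded density, which vanishes on $\{g>0\}$. At interior active points we have $Tw\ge0$, so (7) and Lemma 3.2 give

$$E\Delta_\Gamma g(z)\ge-C(t^2+\varepsilon t^{1/2})\qquad\text{for }z=(\xi,t)\in\mathcal A\cap\Omega .\tag{10}$$

**Lemma 3.3.** *If $t_0$ is fixed sufficiently small, then $w(\xi,\cdot)$ has a unique minimizer $\tau(\xi)$ in $[0,t_0]$ for every $\xi\in\Gamma$. Moreover,*

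$$\tfrac12h_-\le\tau\le2h_-,\qquad\mathcal A\subset\{(\xi,\tau(\xi)):\xi\in\Gamma\}.$$

*Proof.* In the collar, $\Delta=\partial_t^2+(\Delta d)\partial_t+T$. Therefore

$$\partial_t^2w=a-TEg,\qquad a:=\partial_t^2W-(\Delta d)\,\partial_tEg .\tag{11}$$

Here $\|a\|_{\mathcal C^{1/2}}\le C$ and $a=1+O(\varepsilon+t)$, while $|TEg|\le C\varepsilon$ by (8) and Lemma 3.2. Hence $\frac12\le\partial_t^2w\le2$ for $0<t\le t_0$. Since $\partial_tw(\xi,0)=h(\xi)=O(\varepsilon)$ and active points minimize $w$, the assertions follow. □

## 4. Asymptotic analysis of the active set

Let $\Sigma=\{h=0\}$. By (9), this set is not empty, and $|\nabla h_0|\ge c$ on $\Sigma$. We fix $x_0\in\Sigma$ and put $a_0=a(x_0)=1+O(\varepsilon)$. All constants in this section are independent of $x_0$.

We use geodesic normal coordinates $x\in\mathbb R^n$ centered at $x_0$, in which the metric is $\delta_{ij}+O(|x|^2)$. Coordinate balls are denoted by $D(x,s)$, and $D_s=D(0,s)$. Let $r_1>0$ be a small fixed radius. In $D_{4r_1}$, coordinate and geodesic distances are then almost equal, and $\Delta_\Gamma|x-x'|^2\le4n$.

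Let $\zeta$ be smooth and nonincreasing, with $\zeta=1$ on $[0,\frac12]$ and $\zeta=0$ on $[1,\infty)$. We put

$$\zeta_s(x)=\zeta(|x|/s),\qquad\phi_s=s\,\partial_s\zeta_s\ge0,\qquad m_s=\zeta_sm,\qquad b_s=E^*m_s .$$

The function $\phi_s$ is radial and supported in $\{s/2\le|x|\le s\}$. Along each ray, $\int\phi_s\,d|x|/|x|=1$.

Let $\tilde g=\zeta_{r_1}g$, regarded as a function on $\mathbb R^n$. Let $|\mathrm D|$ be the Euclidean half-Laplacian,

$$|\mathrm D|\varphi(x)=c_N\,\mathrm{p.v.}\!\int\frac{\varphi(x)-\varphi(x')}{|x-x'|^N}\,dx'.$$

The principal symbols of $\Lambda$ and $|\mathrm D|$ agree to second order at $x=0$. Hence, on $D_{r_1/4}$,

$$\Lambda g-|\mathrm D|\tilde g=\sum_{i,j}x_ix_j\mathcal B_{ij}g+\mathcal B_0g,$$

where the $\mathcal B_{ij}$ are bounded from $\mathcal C^{1,1/2}$ to $\mathcal C^{1/2}$, and $\mathcal B_0$ is bounded from $\mathcal C^{1,1/2}$ to $\mathcal C^{1,1/2}$. Together with (9), this gives

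$$h(x)=\ell_0+\ell_1\cdot x-|\mathrm D|\tilde g(x)+O(\varepsilon|x|^{3/2}),\qquad\ell_1=\varepsilon\nabla h_0(x_0)+O(\varepsilon^{1+16\gamma}),\tag{12}$$

with a constant $\ell_0$.

For $0<s\le r_1$, we define the *slope* and the *force* at scale $s$ by

$$k(s)=\ell_1+Nc_N\int(1-\zeta_s)\,\tilde g\,\frac{x}{|x|^{N+2}}\,dx,\qquad F(s)=f(x_0)-\int_\Omega(1-\zeta_s)P(z,x_0)\,dm(z),$$

and we set $\theta(s)=|k(s)|$. Differentiation yields

$$sk'(s)=-Nc_N\int\phi_s\,\tilde g\,\frac{x}{|x|^{N+2}}\,dx,\qquad sF'(s)=\int_\Omega\phi_sP(z,x_0)\,dm(z).\tag{13}$$

Our aim is to propagate the following inequalities to all scales, with a fixed constant $K$:

$$
\begin{gathered}
0<\theta(s)\le K\varepsilon,\qquad K^{-1}\le F(s)/\theta(s)\le K,\\
\sup_{D_s}|h|\le K\theta(s)s,\qquad\sup_{D_s}g\le\theta(s)^{1+4\gamma}s^2 .
\end{gathered}\tag{14}
$$

Let $r_0=\varepsilon^{4\gamma}$.

**Lemma 4.1.** *There is $K\ge4$, independent of $\varepsilon$, such that for all $s\in[r_0,r_1]$ the inequalities* (14) *hold with $K/2$ in place of $K$, and $\theta(s)\ge c\varepsilon$.*

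*Proof.* By (9), we have $|k(s)-\ell_1|\le C\|g\|_{L^\infty}s^{-2}\le C\varepsilon^{1+8\gamma}$. By (8) and Lemma 3.1(ii), $|F(s)-f(x_0)|\le C\varepsilon^2/s\le C\varepsilon^{1+8\gamma}$. Thus $\theta(s)$ and $F(s)$ are both comparable to $\varepsilon$.

Since $h(x_0)=0$, estimate (9) gives $|h|\le C\varepsilon s+C\varepsilon^{1+16\gamma}\le C\varepsilon s$ on $D_s$. Finally, $g\le C\varepsilon^{1+16\gamma}$, whereas $\theta(s)^{1+4\gamma}s^2\ge c\varepsilon^{1+12\gamma}$. □

We fix this $K$ and allow the generic constants to depend on it. A number $r\in(0,r_0]$ is called a *regular scale* if (14) holds for all $s\in[r,r_1]$. In the next three lemmas, $r$ is a regular scale and $R=64r$. The symbols $k,\theta,F$ without argument denote the values at $r$.

**Lemma 4.2.** *For $r\le s\le r_1$, it holds that*

$$|sk'(s)|\le C\theta(s)^{1+4\gamma},\qquad|sF'(s)|\le C\theta(s)^2,\tag{15}$$

$$\|b_s\|_{L^\infty(\Gamma)}+\|\Delta_\Gamma g\|_{L^\infty(D_s)}+s^{-n}\hat m(D_s)\le C\theta(s).\tag{16}$$

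*Furthermore, $r^{1/2}\le C\theta^\gamma$, $\varepsilon r^{1/2}\le C\theta^{1+\gamma}$, and*

$$\Delta_\Gamma g=F-b_R+O(\theta^{1+\gamma})\quad\text{on }D_{16r}.\tag{17}$$

*Proof.* The first estimate in (15) follows from (13) and (14). It implies $|s(\log\theta)'(s)|\le\frac14$, and hence

$$(s/s')^{1/4}\le\theta(s')/\theta(s)\le(s'/s)^{1/4}\qquad\text{for }r\le s\le s'\le r_1 .\tag{18}$$

Taking $s'=r_1$, we get $\varepsilon s^{1/4}\le C\theta(s)$. Taking $s=r$ and $s'=r_0$, we get $\theta\ge c\varepsilon^{1-\gamma}r^{1/4}$. Consequently,

$$r^{1/2}\le\varepsilon^\gamma r^{1/4}\le C\theta^\gamma,\qquad\varepsilon r^{1/2}\le C\theta\,\varepsilon^\gamma r^{1/4}\le C\theta^{1+\gamma}.$$

By Lemma 3.3 and (14), active points over $D_s$ have depth at most $2K\theta(s)s\le s$. Lemma 3.1(ii) and (8) then give $\hat m(D_s)\le C\varepsilon s^n$.

On $D_{s/4}$, we write (6) as

$$\Delta_\Gamma g=F(s)-b_s+q_s .\tag{19}$$

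Here $q_s$ is the increment of $f-E^*((1-\zeta_s)m)$ from its value at $x_0$. We use the gradient bound in (3) on dyadic annuli and obtain

$$|q_s|\le C\varepsilon s^{1/2}+C\varepsilon^2s+C\sum_{j\ge0,\ 2^js\le r_1}2^{-j}\,\theta(2^js)\,\frac{\hat m(D_{2^js})}{(2^js)^n}.\tag{20}$$

The term $C\varepsilon^2s$ accounts for the points that do not lie over $D_{r_1/2}$. By (18), it follows that $|q_s|\le C\theta(s)$.

Thus $\Delta_\Gamma g+b_s$ is at most $C\theta(s)$ on $D_{s/4}$, and at most $C\varepsilon$ on all of $\Gamma$. Let $z$ be an interior active point over $D_{s/8}$. By (3), the harmonic measure of $\Gamma\setminus D_{s/4}$ at $z$ is at most $Ct/s\le C\theta(s)$. In view of (10), we conclude that

$$Eb_s(z)=E(\Delta_\Gamma g+b_s)(z)-E\Delta_\Gamma g(z)\le C\theta(s).$$

Let $m'$ be the restriction of $m$ to the interior active points over $D_{s/8}$. Since $m'\le m_s$, Lemma 3.1(i) yields $E^*m'\le C\theta(s)$.

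The density of $m|_\Gamma$ on $D_{s/8}$ is at most $b_s$, and it is carried by $\{g=0\}$. On that set, $\Delta_\Gamma g=0$ almost everywhere, so (19) bounds the density by $C\theta(s)$. Altogether, $b_{s/8}\le C\theta(s)$.

We apply this with $8s$ in place of $s$, and we use (8) if $8s>r_1$. This gives the bound for $b_s$ in (16). In the same way, the other two bounds follow from (19) at scale $4s$ and from Lemma 3.1(ii) applied to $m_{2s}$.

The second estimate in (15) now follows from (3), (13) and (16). Inserting (16) into (20) gives $|q_s|\le C(\varepsilon s^{1/2}+\theta(s)^2)$. Since $F(R)=F+O(\theta^2)$, equation (19) with $s=R$ implies (17). □

**Lemma 4.3.** *Let $Q(x)=(k\cdot x)_-^2/(2a_0)$. On $D_{2r}$, it holds that*

$$h=k\cdot x+O(\theta^{1+\gamma}r),\qquad\tau=\frac{(k\cdot x)_-}{a_0}+O(\theta^{1+\gamma}r),\qquad g=Q+O(\theta^{2+\gamma}r^2).\tag{21}$$

*Moreover, if $\chi$ is Lipschitz continuous, supported in $\overline{D_r}$, and $|\chi|+r|\nabla\chi|\le1$, then*

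$$\int\chi\,d\hat m=F\int\chi\,dx+O(\theta^{1+\gamma}r^n).\tag{22}$$

*Proof. Step 1: The slope.* On $D_{4R}$ we have $0\le g\le C\theta^{1+4\gamma}r^2$ and $|\Delta_\Gamma g|\le C\theta$. Interior estimates bound the $\mathcal C^{1,1/2}(D_2)$-norm of $R^{-2}g(R\,\cdot)$ by $C\theta$. Interpolation with the supremum norm bounds its $\mathcal C^{1,1/8}(D_2)$-norm by

$$C\theta^{3/4}\theta^{(1+4\gamma)/4}=C\theta^{1+\gamma}.$$

Therefore

$$\|\nabla g\|_{L^\infty(D_R)}+\big\||\mathrm D|(\zeta_Rg)\big\|_{L^\infty}\le C\theta^{1+\gamma}r .\tag{23}$$

For $x\in D_{16r}$, we have

$$-|\mathrm D|\big((1-\zeta_R)\tilde g\big)(x)=c_N\int\frac{(1-\zeta_R)\tilde g(x')}{|x-x'|^N}\,dx'.$$

The gradient of this function at $0$ is $k(R)-\ell_1$. By (14) and (18), the remainder of its first-order Taylor expansion is at most

$$Cr^2\int_{|x'|>R/2}\tilde g\,|x'|^{-N-2}\,dx'\le C\theta^{1+4\gamma}r .$$

We insert this and (23) into (12). Since $h(0)=0$ and $k(R)=k+O(\theta^{1+4\gamma})$, the expansion of $h$ in (21) holds on $D_{16r}$.

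*Step 2: The depth.* Let $x\in D_{16r}$ and $0<t\le2h_-(x)$, so that $t\le C\theta r$. By Lemma 3.2, (8) and (16),

$$|TEg(x,t)|\le C\theta+C\varepsilon t/r+C\varepsilon t^{1/2}\le C\theta .$$

As $a=a_0+O(r^{1/2})$, equation (11) gives $\partial_t^2w=a_0+O(\theta^\gamma)$. Integration in $t$ yields

$$\tau=\frac{h_-}{a_0}\big(1+O(\theta^\gamma)\big),\qquad w(x,\tau(x))=g-\frac{h_-^2}{2a_0}\big(1+O(\theta^\gamma)\big).$$

This proves the expansion of $\tau$. It also shows that

$$w(x,\tau(x))=g-Q+O(\theta^{2+\gamma}r^2)\quad\text{on }D_{16r}.\tag{24}$$

*Step 3: The trace.* By (24), there is a constant $C_0$ such that $v:=g-Q+C_0\theta^{2+\gamma}r^2$ is nonnegative on $D_{16r}$. On $Z:=\operatorname{supp}\hat m$, the left-hand side of (24) vanishes. Hence $v\le C\theta^{2+\gamma}r^2$ on $Z\cap D_{16r}$.

Let $\delta=C_1\theta r$ with a large constant $C_1$, and let $U=\{x\in D_{4r}:\operatorname{dist}(x,Z)>\delta\}$. We apply Lemma 3.1(ii) to $m_R$, which is carried by $\{t\le C\theta r\}$ and satisfies $b_R\le C\theta$. This gives $b_R\le C\theta/C_1$ on $U$. We fix $C_1$ such that $b_R\le F/4$ there. Since $|\Delta_\Gamma Q|\le C\theta^2$ and $F\ge\theta/K$, equation (17) implies

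$$\Delta_\Gamma v\ge F/2\quad\text{in }U .$$

On the other hand, $|\Delta_\Gamma v|\le C\theta$ in $D_{16r}$. Harnack's inequality on balls of radius $2\delta$ centered in $Z$ gives

$$v\le C(\theta^{2+\gamma}r^2+\theta\delta^2)\le C\theta^{2+\gamma}r^2\quad\text{on }D_{4r}\setminus U .$$

Now let $x_1\in U\cap D_{2r}$. The function $v-\frac F{8n}|x-x_1|^2$ is subharmonic for $\Delta_\Gamma$ in $U\cap D(x_1,r)$. It is negative for $|x-x_1|=r$, because $v\le C\theta^{1+4\gamma}r^2$ and $F\ge\theta/K$. By the maximum principle, $v(x_1)\le C\theta^{2+\gamma}r^2$. This completes the proof of (21).

*Step 4: The multiplier.* We multiply (17) by $\chi$ and integrate by parts. Using (23) and $d\sigma=(1+O(r^2))\,dx$, we obtain

$$\int E\chi\,dm_R=\int_\Gamma\chi\,b_R\,d\sigma=F\int\chi\,dx+O(\theta^{1+\gamma}r^n).$$

Since $\|\chi\|_{\mathcal C^{1/2}}\le Cr^{-1/2}$, we have $|E\chi-\chi|\le C(t/r)^{1/2}\le C\theta^{1/2}$ on $\operatorname{supp}m_R$. The mass of $m_R$ is at most $C\theta r^n$, and $\chi\zeta_R=\chi$. Hence (22) follows. □

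The next lemma is the central point of the analysis. It shows that slope and force change at the same relative rate.

**Lemma 4.4.** *It holds that*

$$rk'(r)=\frac{\theta}{\pi a_0}\,k+O(\theta^{2+\gamma}),\qquad rF'(r)=\frac{\theta}{\pi a_0}\,F+O(\theta^{2+\gamma}).\tag{25}$$

*Proof.* Let $\beta=\pi^{(N-2)/2}/\Gamma(N/2)$ be the volume of the unit ball of $\mathbb R^{N-2}$, so that $c_N\beta=1/\pi$. On the unit sphere of $\mathbb R^n$, we have

$$\int(\omega_1)_+\,d\omega=\beta,\qquad\int(\omega_1)_+^3\,d\omega=\frac{2\beta}N .$$

The second identity follows from the first by the divergence theorem. In polar coordinates, we therefore find

$$\int\phi_r\frac{(k\cdot x)_-}{|x|^N}\,dx=\beta\theta,\qquad\int\phi_r\frac{(k\cdot x)_-^2\,x}{|x|^{N+2}}\,dx=-\frac{2\beta}N\,\theta k .\tag{26}$$

By (21), replacing $\tilde g$ by $Q$ in the first formula of (13) causes an error $O(\theta^{2+\gamma})$. Together with (26), this gives the equation for $k$.

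Next, let $z=(x,\tau(x))$ be an active point with $r/2\le|x|\le r$. Then $|z-x_0|=|x|(1+O(r+\theta))$. By (3) and (21),

$$P(z,x_0)=\frac{c_N}{a_0}\,\frac{(k\cdot x)_-}{|x|^N}+O(\theta^{1+\gamma}r^{-n}),$$

where the left-hand side is read as $0$ if $z\in\Gamma$. We insert this into the second formula of (13). By (16), the error term contributes $O(\theta^{2+\gamma})$. To the main term we apply (22), with $\chi$ a multiple of $\phi_r(k\cdot x)_-|x|^{-N}$. In view of (26), the equation for $F$ follows. □

**Lemma 4.5.** *Every $r\in(0,r_0]$ is a regular scale. There are a unit vector $e=e(x_0)\in\mathbb R^n$ and a number $c_0=c_0(x_0)>0$ such that, with $L=|\log r|$,*

$$k(r)=-\frac{\pi a_0}L\big(e+O(L^{-\gamma})\big),\qquad F(r)=\frac{c_0}L\big(1+O(L^{-\gamma})\big)\qquad\text{as }r\to0 .\tag{27}$$

*The constants in* (27) *may depend on $\varepsilon$, but not on $x_0$.*

*Proof.* By Lemma 4.1, $r_0$ is regular. By continuity and (18), the regular scales form a relatively closed interval in $(0,r_0]$. Let $r$ be regular. Then (25) holds at every $s\in[r,r_0]$, and so

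$$s\theta'(s)=\frac{\theta(s)^2}{\pi a_0}\big(1+O(\theta(s)^\gamma)\big)>0 .\tag{28}$$

In the derivatives of $F/\theta$ and $k/\theta$, the leading terms of (25) cancel:

$$\Big|\Big(\log\frac F\theta\Big)'\Big|+\Big|\Big(\frac k\theta\Big)'\Big|\le\frac{C\theta(s)^{1+\gamma}}s\le C\big(\theta^\gamma\big)'(s).\tag{29}$$

By (28), $\theta(r)\le\theta(r_0)\le K\varepsilon/2$. By (29), $\log(F/\theta)$ changes by at most $C\varepsilon^\gamma<\log2$ on $[r,r_0]$. Finally, (21) gives $|h|\le2\theta r$ and $g\le C\theta^2r^2$ on $D_r$.

Hence all inequalities in (14) are strict at $s=r$, and they persist for slightly smaller $s$. This proves that every $r\in(0,r_0]$ is regular.

Integration of (28) shows first that $\theta(r)$ is comparable to $1/L$ as $r\to0$. A second integration then gives

$$\frac1{\theta(r)}=\frac L{\pi a_0}+O(L^{1-\gamma}).$$

By (29), $k/\theta$ and $\log(F/\theta)$ converge as $r\to0$, with errors $O(\theta^\gamma)$. This yields (27). □

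We can now prove the main result. Recall that $\Sigma$ is the zero set of $\partial_\nu(\bar y-\psi)=Mh$ on $\Gamma$. Recall also that $\tau(\xi)$ is the depth at which $\psi-\bar y$ is smallest on the normal segment at $\xi$.

**Theorem 4.1** (Logarithmic law)**.** *Let Assumption 2.2 be satisfied.*

(i) *The set $\Sigma$ is a non-empty compact $\mathcal C^1$ hypersurface of $\Gamma$, and a finite set if $N=2$. It is the relative boundary of*
$$\mathcal A\cap\Gamma=\{\partial_\nu(\bar y-\psi)\ge0\}.$$

(ii) *The interior active points lie on the graph $\{(\xi,\tau(\xi)):\xi\in\Gamma\setminus\mathcal A\}$.*

(iii) *Let $x_0\in\Sigma$, and let $e$ be the unit normal of $\Sigma$ at $x_0$ that points into $\Gamma\setminus\mathcal A$. In normal coordinates centered at $x_0$,*

$$\tau(x)=\frac{\pi\,(e\cdot x)_+}{\big|\log|x|\big|}+O\Bigg(\frac{|x|}{\big|\log|x|\big|^{1+\gamma}}\Bigg)\qquad\text{as }x\to0,\tag{30}$$

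*uniformly with respect to $x_0$.*

*Proof.* We combine (21) at $r=|x|$ with (27). This gives (30) with the vector $e$ of Lemma 4.5, as well as

$$h(x)=-\frac{\pi a_0}L\Big(e\cdot x+O(|x|L^{-\gamma})\Big),\qquad L=\big|\log|x|\big| .\tag{31}$$

Thus $h$ has the sign of $-e\cdot x$ whenever $|e\cdot x|>C|x|L^{-\gamma}$.

If two points of $\Sigma$ have small distance $\delta$, we compare these two descriptions of the sign of $h$ on a ball of radius $\delta^{1/2}$. It follows that the corresponding vectors $e$ differ by $O(|\log\delta|^{-\gamma})$. Hence $e$ is continuous on $\Sigma$.

Near $x_0$, every line parallel to $e(x_0)$ meets $\Sigma$, since $h$ changes sign along it. By (31) and the continuity of $e$, it meets $\Sigma$ only once. So $\Sigma$ is locally a graph. By (31), this graph is differentiable with normal $e$, and therefore it is of class $\mathcal C^1$.

It remains to identify $\mathcal A\cap\Gamma=\{g=0\}$. If $h(\xi)<0$, then $g(\xi)>w(\xi,\tau(\xi))\ge0$. On $\Sigma$, we have $g=0$ by (14). Now let $h(\xi)>0$ and $r=\operatorname{dist}_\Gamma(\xi,\Sigma)\in(0,\infty]$. By Lemma 3.3, no interior active point lies over the geodesic ball of radius $r$ about $\xi$.

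Suppose first that $r\le r_0$, and let $x_0\in\Sigma$ be nearest to $\xi$. On $D(\xi,r/4)$, the interior part of $m_R$ contributes at most $C\theta^2$ to $b_R$, by (3) and (16). The boundary part vanishes on $\{g>0\}$. Hence (17) gives

$$\Delta_\Gamma g\ge F/2\quad\text{on }\{g>0\}\cap D(\xi,r/4).$$

The function $g-\frac F{8n}|x-\xi|^2$ is therefore subharmonic on this set. It is nonpositive on its boundary, since $g\le C\theta^2r^2$. Consequently, $g(\xi)>0$ is impossible.

If $r>r_0$, we use the ball of radius $r_0/4$ in normal coordinates centered at $\xi$. By Lemma 3.1(ii), the interior part of $m$ contributes at most $C\varepsilon^2/r_0$ to $b$ on this ball. Hence $\Delta_\Gamma g\ge c\varepsilon$ where $g>0$. Since $g\le C\varepsilon^{1+16\gamma}$ and $\varepsilon r_0^2=\varepsilon^{1+8\gamma}$, the same argument gives $g(\xi)=0$.

Thus $\mathcal A\cap\Gamma=\{h\ge0\}$. Together with (31) and Lemma 3.3, this proves all assertions. □

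## 5. Discussion on Lagrange multipliers and chattering

Theorem 4.1 shows where interior active points can lie. We now show that they are present at every scale. For $x_0\in\Sigma$ and small $r$, we consider the sector

$$V_r=\{(x,t):\ r/2<|x|<r,\ \ e\cdot x>|x|/2,\ \ 0<t<t_0\}\subset\Omega .$$

In this section, constants may depend on $M$.

**Theorem 5.1.** *Let Assumption 2.2 be satisfied, let $\mu$ be any Lagrange multiplier, and let $x_0\in\Sigma$. There is $c_*>0$ such that, for every Lipschitz function $\chi$ with compact support in $\mathbb R^n$,*

$$\lim_{r\to0}\frac{|\log r|}{r^{N-1}}\int\chi(x/r)\,d\mu(x,t)=c_*\int_{\mathbb R^n}\chi\,dx .\tag{32}$$

*For all small $r$, it holds that*

$$\mu(V_r)\ge\frac{c\,r^{N-1}}{|\log r|},\qquad\mu(\{z\})\le\frac{C\,r^{N-1}}{|\log r|^N}\quad\text{for all }z\in V_r .\tag{33}$$

*The accumulation points of $\mathcal A\cap\Omega$ on $\Gamma$ are exactly the points of $\Sigma$.*

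*Proof.* Formula (32) follows from (22), applied at a fixed multiple of $r$, and from (27). The constant is $c_*=\kappa Mc_0$.

By (31), $h<0$ at the foot points of $V_r$, so $\mu|_\Gamma$ has no mass there. Choosing $\chi\ge0$ with support in the corresponding sector of $\mathbb R^n$ gives the first estimate in (33).

Active points in $V_r$ have depth at most $C\theta r$. Lemma 3.1(ii), applied to $m_R$, yields $m(\{z\})\le C\theta(\theta r)^n$. By (27), this is the second estimate in (33).

In particular, $x_0$ is an accumulation point of $\mathcal A\cap\Omega$. Conversely, an interior active point $(\xi,t)$ satisfies $0<-h(\xi)\le2t$. Hence all accumulation points on $\Gamma$ belong to $\Sigma$. □

**Remark 5.1.** For the polynomial data (2) with $M\ge M_0$, the set $\mathcal A$ is not subanalytic. Otherwise, by Theorem 5.1 and the curve selection lemma, $\mathcal A$ would contain an analytic arc that tends to $x_0\in\Sigma$ inside the cone $\{(z-x_0)\cdot e>|z-x_0|/3\}$. Along this arc, both $1-|z|^2$ and $|z-x_0|^2$ would vanish to integer order. This contradicts (30).

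By (33), if the active points in $V_r$ are isolated, then $V_r$ contains at least $c|\log r|^{N-1}$ Dirac masses of $\mu$. We show that this is the typical situation. For fixed $M\ge M_0$ and $3\le l\le\infty$, let

$$X=\mathcal C^l(\overline\Omega)\times\mathcal C^l(\overline\Omega),\qquad\mathcal U=\big\{(\psi_1+\tfrac M2\rho^2,\,y_d):(\psi_1,y_d)\in\mathcal V\big\}\cap X .$$

This is a non-empty open subset of $X$.

**Theorem 5.2** (Generic chattering)**.** *For all $(\psi,y_d)$ in a residual subset of $\mathcal U$, the set $\mathcal A\cap\Omega$ consists of infinitely many isolated points $z_i$, each of which is a nondegenerate minimum of $\psi-\bar y$. The Lagrange multiplier is unique and has the form*

$$\mu=\mu_\Gamma\,d\sigma+\sum_{i=1}^\infty\mu_i\,\delta_{z_i},\qquad0\le\mu_\Gamma\in L^\infty(\Gamma),\quad\mu_i\ge0 .$$

*For every $x_0\in\Sigma$ and all small $r$, at least $c|\log r|^{N-1}$ points $z_i\in V_r$ satisfy $\mu_i>0$.*

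*Proof.* Let $\mathcal U_j$ be the set of all data in $\mathcal U$ for which the Hessian of $\psi-\bar y$ is positive definite at every point of $\mathcal A\cap\Omega_j$. As before, $\Omega_j=\{d\ge1/j\}$.

*The set $\mathcal U_j$ is open.* Subtracting a constant from the control subtracts the same constant from the state. Hence, if two bounds differ by at most $\delta$, a feasible control for one of them becomes feasible for the other after subtracting $\delta$. By strong convexity, $\bar u\in L^2(\Gamma)$ therefore depends continuously on the data, and so does $\bar y\in\mathcal C^2(\Omega_j)$. A limit of degenerate active points in the compact set $\Omega_j$ is thus again a degenerate active point.

*The set $\mathcal U_j$ is dense.* Fix data in $\mathcal U$ and a multiplier $\mu$, and let $\mu^0=\mu|_{\Omega_{j+1}}$. We approximate $\mu^0$ weakly* by a measure $\mu^1\ge0$ with finite support $Y\subset\mathcal A\cap\Omega_{j+1}$. Let $\varrho$ be a radial mollifier of radius less than $1/(j+1)$. Let $\eta\ge0$ be smooth, positive on $\Omega_j$ and supported in $\Omega_{j+1}$. We define

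$$y_d'=y_d+\varrho*(\mu^1-\mu^0),\qquad\psi'=\psi+\delta\,\eta\prod_{z'\in Y}|z-z'|^2,\qquad\mu'=\mu-\mu^0+\mu^1 .$$

Choosing first $\mu^1$ and then $\delta>0$, we can make $(\psi',y_d')$ arbitrarily close to $(\psi,y_d)$ in $X$.

By the mean value property, $E^*(y_d'-y_d)=E^*(\mu'-\mu)$. Thus (5) holds for $(\bar u,\bar y,y_d',\mu')$. Moreover, $\bar y\le\psi'$, with equality on $\operatorname{supp}\mu'$, and $E^*\mu'$ is bounded. For every state $y$ that is feasible for the new data, the derivative of the new objective functional at $\bar u$ in the corresponding direction equals $\int(\psi'-y)\,d\mu'\ge0$. By convexity, $\bar u$ is optimal for the new data. Its active points in $\Omega_j$ are those of $Y\cap\Omega_j$, and they are nondegenerate. Hence $(\psi',y_d')\in\mathcal U_j$.

The intersection of the sets $\mathcal U_j$ is therefore residual in $\mathcal U$. For data in this intersection, $\mathcal A\cap\Omega$ is discrete. The form of $\mu$ and the count then follow from (8) and Theorem 5.1.

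*Uniqueness.* Let $\tilde\mu$ be the difference of two multipliers, so that $E^*\tilde\mu=0$. The Dirichlet Green potential of $\tilde\mu|_\Omega$ is harmonic in the connected set $\Omega\setminus\mathcal A$. On the non-empty open set $\Gamma\setminus\mathcal A$, it vanishes together with its normal derivative. By unique continuation, it vanishes in $\Omega\setminus\mathcal A$. Thus $\tilde\mu|_\Omega=0$, and then $\tilde\mu|_\Gamma=E^*\tilde\mu=0$. □

In the plane, an analytic bound need not be perturbed at all, and chattering occurs on an open set of desired states.

**Theorem 5.3** (Stable chattering)**.** *Let $N=2$, and let $\Gamma$ be connected and analytic. Let $\psi=\psi_1+\frac M2\rho^2$ with $M\ge M_0$ be fixed and analytic in $\Omega$, and let*
$$\mathcal Y=\{y_d\in\mathcal C(\overline\Omega):(\psi_1,y_d)\in\mathcal V\}.$$
*There is a relatively closed, convex, nowhere dense set $\mathcal N\subset\mathcal Y$ with the following property. For every $y_d\in\mathcal Y\setminus\mathcal N$, there is $x_0\in\Sigma$ such that, for all small $r$, the active points in $V_r$ are isolated and every multiplier has at least $c|\log r|$ Dirac masses in $V_r$.*

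*Proof.* By Theorem 4.1, the set $\{h<0\}$ consists of finitely many arcs with end points in $\Sigma$. On these arcs, $\tau$ is analytic by the implicit function theorem, and so is $\xi\mapsto w(\xi,\tau(\xi))$. Let $\mathcal N$ be the set of all $y_d\in\mathcal Y$ for which this function vanishes identically on every arc.

If $y_d\notin\mathcal N$, its zeros are isolated on some arc. We take an end point of this arc as $x_0$, and the assertion follows from (33).

If $y_d\in\mathcal N$, then the whole closed curve $\{(\xi,\tau(\xi)):\xi\in\Gamma\}$ is active, by Theorem 4.1(i). By the maximum principle, every continuous feasible state lies below $\bar y$ in the region enclosed by this curve. That region contains $\{d>t_0\}$. Hence any two elements of $\mathcal N$ have optimal states that agree on $\{d>t_0\}$, and therefore in all of $\Omega$.

Consequently, $\mathcal N$ is either empty or the set of all $y_d\in\mathcal Y$ that have one particular optimal state. In the latter case, it is relatively closed by the continuity of the solution, and it is convex by (5).

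If $y_d,y_d'\in\mathcal N$ have multipliers $\mu,\mu'$, then (5) gives $E^*(y_d-y_d')=E^*(\mu-\mu')$. The right-hand side is of class $\mathcal C^\infty$ on $\Gamma\setminus\mathcal A$. The functions $q\in\mathcal C(\overline\Omega)$ for which $E^*q$ has this property form a linear subspace. This subspace is proper, because $E^*(-\Delta(\rho\varphi))=\varphi|_\Gamma$ for every $\varphi\in\mathcal C^2(\overline\Omega)$. Hence $\mathcal N$ has no interior points. □

Since polynomials are dense in $\mathcal C(\overline\Omega)$, we obtain the following example.

**Corollary 5.1.** *Let $\Omega$ be the unit disc, and let $\psi$ be the polynomial in* (2) *with $M$ sufficiently large. There are polynomials $y_d$, arbitrarily close to $1$ in $\mathcal C(\overline\Omega)$, for which the optimal state of* (P) *touches $\psi$ at infinitely many isolated interior points and every Lagrange multiplier has infinitely many Dirac masses. This property persists under all sufficiently small perturbations of $y_d$ in $\mathcal C(\overline\Omega)$.*

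**Remark 5.2.** Theorems 4.1 and 5.1 hold for all data satisfying Assumption 2.2, whereas Theorems 5.2 and 5.3 admit exceptional data. We have not decided whether the set $\mathcal N$ is non-empty. In particular, we do not claim that the active points are isolated for the specific choice $y_d=1$ in (2).

## References

[1] Alibert, J. J. and Raymond, J. P., Boundary control of semilinear elliptic equations with discontinuous leading coefficients and unbounded controls. *Numer. Funct. Anal. Optim.* 18 (1997), 235–250.

[2] Andersson, J., Shahgholian, H. and Weiss, G. S., Uniform regularity close to cross singularities in an unstable free boundary problem. *Comm. Math. Phys.* 296 (2010), 251–270.

[3] Bergounioux, M. and Kunisch, K., On the structure of Lagrange multipliers for state-constrained optimal control problems. *Systems Control Lett.* 48 (2003), 169–176.

[4] Caffarelli, L. A., The obstacle problem revisited. *J. Fourier Anal. Appl.* 4 (1998), 383–402.

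[5] Casas, E., Boundary control of semilinear elliptic equations with pointwise state constraints. *SIAM J. Control Optim.* 31 (1993), 993–1006.

[6] Casas, E., Mateos, M. and Vexler, B., New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.* 20 (2014), 803–822.

[7] Christof, C., A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation. Preprint arXiv:2506.12768 (2025).

[8] Engliš, M., Boundary singularity of Poisson and harmonic Bergman kernels. *J. Math. Anal. Appl.* 429 (2015), 233–272.

[9] Figalli, A., Ros-Oton, X. and Serra, J., Generic regularity of free boundaries for the obstacle problem. *Publ. Math. Inst. Hautes Études Sci.* 132 (2020), 181–292.

[10] Frehse, J., On the regularity of the solution of the biharmonic variational inequality. *Manuscripta Math.* 9 (1973), 91–103.

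[11] Fuller, A. T., Relay control systems optimized for various performance criteria. In: *Automatic and Remote Control* (Proc. First IFAC Congress, Moscow 1960), Vol. 1. London: Butterworths 1961, pp. 510–519.

[12] Gilbarg, D. and Trudinger, N. S., *Elliptic Partial Differential Equations of Second Order.* Berlin: Springer 2001.

[13] Krantz, S. G., Calculation and estimation of the Poisson kernel. *J. Math. Anal. Appl.* 302 (2005), 143–148.

[14] Kupka, I. A. K., The ubiquity of Fuller's phenomenon. In: *Nonlinear Controllability and Optimal Control* (ed.: H. J. Sussmann). New York: Dekker 1990, pp. 313–350.

[15] Landkof, N. S., *Foundations of Modern Potential Theory.* Berlin: Springer 1972.

[16] Merino, P., Neitzel, I. and Tröltzsch, F., Error estimates for the finite element discretization of semi-infinite elliptic optimal control problems. *Discuss. Math. Differ. Incl. Control Optim.* 30 (2010), 221–236.

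[17] Robbins, H., Junction phenomena for optimal control with state-variable inequality constraints of third order. *J. Optim. Theory Appl.* 31 (1980), 85–99.

[18] Schiela, A., State constrained optimal control problems with states of low regularity. *SIAM J. Control Optim.* 48 (2009), 2407–2432.

[19] Shahgholian, H. and Uraltseva, N., Regularity properties of a free boundary near contact points with the fixed boundary. *Duke Math. J.* 116 (2003), 1–34.

[20] Taylor, M. E., *Partial Differential Equations II, III.* New York: Springer 1996.

[21] Tröltzsch, F. and Yousept, I., A regularization method for the numerical solution of elliptic boundary control problems with pointwise state constraints. *Comput. Optim. Appl.* 42 (2009), 43–66.

[22] Tröltzsch, F. and Yousept, I., Source representation strategy for optimal boundary control problems with state constraints. *Z. Anal. Anwend.* 28 (2009), 189–203.
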